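\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\crit}{\operatorname{cr}}
\newcommand{\ov}{\operatorname{ov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\LARGE\bf The Limit of Independent Subformulas:\\
Sample Bounds for \#\textit{k}-SAT with Large \textit{k}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation scheme of Schmitt and Wanka for $\#k$-SAT branches on
variables, discards unsatisfiable branches, and samples from assignments that
satisfy a set of independent subformulas. If satisfiability tests are free,
Thurley's earlier scheme has cost about $2^{n/2}$. We determine, for large $k$,
how much branching and independent subformulas can save over this. We allow up
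to $n$ arbitrary elimination trees, subformulas on up to half of the free
variables, and any allocation of samples that is fixed in advance and gives every
satisfiable leaf at least one. For every fixed relative error, the worst-case
number of samples is then $2^{(1/2-s)n}$ with
$k^{-5}2^{-\theta k}\le s\le k^{5}2^{-\theta k}$. Here $\theta=0.22709\ldots$
solves $H(\theta)=1-\theta$ for the binary entropy function $H$. The lower
bound is unconditional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}
In $\#k$-SAT, one is given a $k$-CNF $\Phi$ on $n$ variables and asks for the
number $\#\Phi$ of its solutions. Thurley~\cite{T12} approximates this number
by a combination of two methods. If there are few solutions, they are listed
with the help of a $k$-SAT algorithm. If there are many, Monte Carlo sampling
is fast. With a decision algorithm of running time $2^{\beta_kn}$, this takes
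time $2^{n/(2-\beta_k)+o(n)}$ for fixed relative error.

Schmitt and Wanka~\cite{SW13} improved the scheme for all $k\ge3$ by means of
\emph{independent subformulas}, that is, subformulas without common variables.
Either many of them exist, and they shrink the sample space, or branching on
few variables shortens all clauses. For single clauses, this dichotomy is due
to Hofmeister et al.~\cite{HSSW07}. In~\cite{SW13}, passing from clauses to
larger subformulas lowers the base for $k=3$ from $1.5181$ to $1.51426$.
Cardinal, Nummenpalo and Welzl~\cite{CNW17} use independent stars to sample
solutions of $2$-CNFs. Clinch et al.~\cite{CGMW26} obtain faster schemes for
$\#2$-SAT and other problems by sampling from all branches together.

Since October 2026, $\#k$-SAT has been known to be solvable exactly in time
$2^{o(n)}$; see Gaspers~\cite{G26} for a proof and the original sources. This
supersedes the running times above. It also makes $\beta_k=0$ the relevant
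value, so that Thurley's bound becomes $2^{n/2+o(n)}$. The algorithm
in~\cite{G26} relies on cancellations, and it does not tell us what sampling
from independent subformulas can achieve.

\paragraph{Topic of this work.}
We ask what can be gained from still larger subformulas, better elimination
orders, and a better allocation of the samples to the branches. We call a
choice of all three a \emph{plan} (see Sec.~\ref{sec:plans}). A plan may depend
on $\Phi$ in any way, and it pays only for its samples, of which each
satisfiable leaf needs at least one. If it draws $2^{(1/2-s)n}$ samples, we
call $s$ its \emph{saving}.

The closest lower bounds we know concern compiled representations of formulas.
Beame et al.~\cite{BLRS13} treat exact counters that branch and split formulas
into components, and de Colnet and Mengel~\cite{dCM20} treat approximate
compilation. These are exponential bounds on the size of a representation. A
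plan may use a small and very inaccurate representation and compensate by
sampling, so we need a trade-off between size and accuracy with a precise
exponent. We are not aware of an earlier bound of this kind for the method
of~\cite{SW13}.

\begin{table}[t]\small
\centering
\caption{\label{tab:res}Worst-case savings for large $k$, fixed relative error
and free satisfiability tests. The first two rows show what the cited analyses
give for $\beta_k=0$. (In the second, at most $n/k$ clauses each shrink the
sample space by the factor $1-2^{-k}$.) We have $2^{-\theta}=0.85435\ldots$}
\medskip
\begin{tabular}{l|l|l}
Method & Saving & Source\\\hline
listing or plain sampling & $0$ & \cite{T12}\\
independent clauses & positive, $O(2^{-k}/k)$ & \cite[Sec.~4]{SW13}\\\hline
independent stars, at most $n$ trees & at least $k^{-5}2^{-\theta k}$ & Theorem~\ref{thm:upper}\\
all plans with at most $n$ trees & at most $k^{5}2^{-\theta k}$ & Theorem~\ref{thm:sharp}\\
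all plans & at most $0.95^k$ & Theorem~\ref{thm:coarse}
\end{tabular}
\end{table}

\paragraph{New Results.}
Let $\theta=0.22709\ldots$ be the root of $H(\theta)=1-\theta$ in $(0,1/2)$.
Our main result is that, for all sufficiently large $k$ and $n$, there is a
$k$-CNF on which every plan with at most $n$ elimination trees and saving at
least $k^52^{-\theta k}$ fails. With high probability, it reports a vanishing
fraction of $\#\Phi$. This holds even though a single subformula may contain
half of the free variables. If the number of trees is unrestricted, the saving
is still exponentially small in $k$.

The constant $\theta$ is optimal. For large $k$, every $k$-CNF has a successful
plan with at most $n$ trees and saving $k^{-5}2^{-\theta k}$ that uses only
subformulas of constant size. This saving is larger, by a factor exponential in
$k$, than the one obtained from independent clauses in~\cite{SW13}.
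Table~\ref{tab:res} summarizes the bounds.

Our results concern this method and are asymptotic in $k$. They give no
numerical bound for $k=3$ or $k=4$. The lower bounds do not cover caching of
subformulas, or samplers that walk down a tree without paying for its leaves,
such as the one in~\cite{CGMW26}.

\paragraph{Organization of Paper.}
Sec.~\ref{sec:plans} defines plans. In Sec.~\ref{sec:stars}, we construct the
improved plan. Sec.~\ref{sec:coarse} introduces the hard formulas and proves
the lower bound for arbitrarily many trees. Sec.~\ref{sec:sharp} refines this
argument to obtain the constant $\theta$.

\section{Elimination Trees, Cells, and Plans}
\label{sec:plans}

Let $S\subseteq\{0,1\}^n$ be the set of solutions of $\Phi$, and let
$Z=|S|=\#\Phi$. A partial assignment $b$ fixes $|b|$ variables and leaves the
others \emph{free}. The formula $\Phi_b$ arises from $\Phi$ by deleting the
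satisfied clauses and the false literals.

An \emph{elimination tree} is a binary decision tree on the variables. We
identify its nodes with partial assignments. The branching variable can be
chosen separately at every node, and nodes $b$ with unsatisfiable $\Phi_b$ may
be deleted.

A set $\psi$ of clauses of $\Phi_b$ is \emph{admissible} if
\begin{enumerate}
\item[(i)] $\psi$ is a union of pairwise independent subformulas, each of which
contains at most half of the free variables, or
\item[(ii)] $\psi$ is a $2$-CNF, or
\item[(iii)] $|b|>n/2$.
\end{enumerate}
The set $U$ of all assignments that extend $b$ and satisfy $\psi$ is then
called a \emph{cell} of depth $|b|$. It contains every solution that
extends~$b$.

A \emph{plan} consists of one or more elimination trees and, for each of their
remaining leaves, a nonempty cell $U$ and an integer $N_U\ge1$. Its \emph{cost}
is $N=\sum_UN_U$. To execute the plan, draw $N_U$ independent uniform samples
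from every cell $U$. An assignment $x$ is drawn
\[
r(x)=\sum_{U\ni x}N_U/|U|
\]
times in expectation, and $r(x)>0$ for $x\in S$. Every sample $x$ that is a
solution contributes $1/r(x)$ to the output. This is the usual way to combine
several sampling distributions~\cite{VG95}.

With one tree, the output is the sum over all cells of $|U|$ times the observed
fraction of solutions. The scheme of~\cite{SW13} is such a plan, whatever
library of constant-size subformulas it uses. Its procedure \textsc{Red} builds
the top of the tree. A subproblem solved by \textsc{Cut} is expanded into
leaves that need one sample each. A subproblem passed to MC is a cell of type
(i) or (iii), and an exactly solved $\#2$-SAT instance is a cell of type (ii)
with one sample.

\paragraph{Conventions.}
Throughout, $k$ exceeds a sufficiently large absolute constant, and $n$ is
sufficiently large in terms of $k$. The constants in $O(\cdot)$ and
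$\Omega(\cdot)$ are absolute, and $o(\cdot)$ refers to $n\to\infty$ with $k$
fixed. A plan \emph{succeeds} if its output is $(1\pm o(1))Z$ with probability
$1-o(1)$. It \emph{fails} if $Z>0$ and its output is $o(Z)$ with probability
$1-o(1)$. We put
\[
\gamma=2^{-\theta k},\qquad j=\lfloor\theta k\rfloor,\qquad h(d)=H(d)\ln2 .
\]
The estimate $2^{kH(j/k)}/(k+1)\le\binom kj\le2^{kH(j/k)}$ gives
\begin{equation}\label{eq:theta}
\Omega(\gamma/k)\le\binom kj2^{-k}\le\gamma\le2^{-j}\le2\gamma .
\end{equation}
This is where $\theta$ comes from. After half of the variables are fixed, a
clause is about as likely to have only $j$ free variables as a clause of length
$j$ is to be violated.

We use Chernoff's bound in the following form: if $X$ is a sum of independent
$[0,1]$-valued variables and $z\ge6\E X$, then $\Pr[X\ge z]\le2^{-z}$. We also
use $e^y\le1+y+y^2$ for $y\le1$. The next lemma is an elementary case of a
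general principle of importance sampling~\cite{CD18}.

\begin{lem}\label{lem:crit}
Let $S'\subseteq S$ with $|S\setminus S'|=o(Z)$.
\begin{enumerate}
\item[(a)] If $r(x)\ge n/Z$ for all $x\in S'$, the plan succeeds.
\item[(b)] If $\sum_{x\in S'}r(x)=o(1)$, the plan fails.
\end{enumerate}
\end{lem}

\begin{proof}
The contribution of a set $X\subseteq S$ to the output has mean $|X|$ and
variance at most $\sum_{x\in X}1/r(x)$. By Markov's inequality, $S\setminus S'$
contributes $o(Z)$ with probability $1-o(1)$. In (a), the contribution of $S'$
has variance at most $Z^2/n$, and Chebyshev's inequality applies. In (b), with
probability $1-o(1)$ no member of $S'$ is drawn.
\end{proof}

\section{Growing Stars: Taking Critical Clauses into Account}
\label{sec:stars}

Our plan first branches on almost half of the variables, chosen at random. This
is cheaper than the sampling that follows, and it produces clauses of length
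about $j$. Only then do we look for independent subformulas.

To show that there are enough short clauses, we use the critical clauses of
Paturi, Pudl\'ak and Zane~\cite{PPZ99}. A variable $v$ is \emph{critical} for a
solution $x$ if flipping $v$ gives a non-solution. In this case, some clause
has the literal on $v$ as its only true literal. We fix one such clause
$C(x,v)$. Let $\crit(x)$ be the number of critical variables of $x$.

\begin{lem}\label{lem:many}
If $Z\le2^{0.6n}$, then at most $55kZ/n$ solutions have $\crit(x)\le n/10$.
\end{lem}

\begin{proof}
Consider the subgraph of the Boolean cube induced by $S$. The degree of $x$ is
$n-\crit(x)$. If flipping $u$ turns $x$ into a solution $y$, every critical
variable $v$ of $x$ for which $u$ does not occur in $C(x,v)$ is critical for
$y$. Hence $\sum_y\max\{\crit(x)-\crit(y),0\}\le kn$, where $y$ ranges over
the neighbors of $x$. So the sum of $|\crit(x)-\crit(y)|$ over all edges is at
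most $knZ$.

This sum equals the sum, over all integers $a$, of the number of edges leaving
$T_a=\{x\in S:\crit(x)\le a\}$. Thus, for some $a\in[n/10,n/5]$, at most $11kZ$
edges leave $T_a$. By the edge-isoperimetric inequality of the cube, $T_a$
spans at most $\frac12|T_a|\log_2|T_a|$ edges. Summing the degrees in $T_a$
gives $0.8n|T_a|\le0.6n|T_a|+11kZ$.
\end{proof}

Let $(R,P,Q)$ be a partition of the variables. A clause of $\Phi$ is
\emph{useful} if it has exactly one variable in $P$, its \emph{center}, and at
most $j$ variables in $Q$. Its \emph{petal} at a node consists of its literals
on free variables of $Q$. Clauses with a common center and variable-disjoint
petals form a \emph{star}.

Algorithm~\ref{alg:stars} builds a tree, marks some of its leaves and attaches
a set $\psi$ to each of these. It repeats the dichotomy of~\cite{HSSW07,SW13}
in rounds, as Trevisan~\cite{Tr04} does, and applies it to stars, as
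in~\cite{CNW17}. After a branching step, it continues separately in every
branch. Initially, no center is retired.

\begin{algorithm}[htb]
\caption{\textsc{Stars}$(\Phi,R,P,Q)$}
\label{alg:stars}
branch on all variables of $R$\;
\For{$i=1,\ldots,j$}{
  $F:=$ the clauses of the current formula $\Phi_b$ that stem from useful
  clauses, have a nonempty petal, and whose center is not retired\;
  $\psi:=$ a maximal subset of $F$ with pairwise variable-disjoint petals and at
  most $2^j$ clauses per center\;
  \lIf{$|\psi|\ge n/k^4$}{mark $b$, attach $\psi$, and stop in this branch}
  retire every center that has $2^j$ clauses in $\psi$\;
  branch on all variables in the petals of $\psi$\;
}
\If{$\Phi_b$ has unit clauses on at least $\gamma n/k^3$ variables}{
  mark $b$ and attach one unit clause for each of these variables\;
}
\end{algorithm}

\begin{lem}\label{lem:stars}
Let $g=\gamma/k^4$. The tree built by \textsc{Stars} has depth at most
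$|R|+n/k^2$. The cell of a marked leaf $b$ has at most $2^{n-|b|}e^{-gn/4}$
elements. A solution $x$ reaches a marked leaf if $C(x,v)$ is useful with
center $v$ for at least $2\gamma n/k^3$ critical variables~$v$.
\end{lem}

\begin{proof}
Each of the $j$ rounds branches on at most $jn/k^4$ variables, which bounds the
depth.

A set $\psi$ attached inside the loop is a union of independent stars. In a
star with $d\le2^j$ clauses, a uniform assignment falsifies some petal with
probability at least $1-(1-2^{-j})^d\ge d2^{-j}/2$. Given this, it violates the
star with probability at least $1/2$. So $\psi$ is satisfied with probability
at most $\exp(-|\psi|2^{-j}/4)\le e^{-gn/4}$. The unit clauses attached after
the loop are satisfied with probability at most
$2^{-\gamma n/k^3}\le e^{-gn/4}$.

Suppose that the path of $x$ passes through all $j$ rounds. At most
$j2^{-j}n/k^4\le\gamma n/k^3$ centers are retired along it. Let $C(x,v)$ be
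useful with a center $v$ that is never retired. Since $v$ stays free, the
clause is never satisfied on the path. By the maximality of $\psi$, its petal
loses a variable in every round until it is empty. So it ends as a unit clause
on $v$, and the leaf is marked.
\end{proof}

\begin{theorem}\label{thm:upper}
For all sufficiently large $k$ and $n\ge n_0(k)$, every $k$-CNF on $n$
variables has a successful plan with at most $n$ trees and cost at most
$2^{(1/2-k^{-5}2^{-\theta k})n}$. Each of its independent subformulas has at
most $2^{\theta k}$ clauses.
\end{theorem}

\begin{proof}
If $Z\le2^{n/2}e^{-gn/8}$, take a tree whose leaves are the solutions. If
$Z>2^{0.6n}$, draw $\lceil n2^n/Z\rceil$ samples from $\{0,1\}^n$. Both plans
succeed within the claimed cost. Assume now that $Z$ lies between these bounds.

Put every variable independently into $R$, $P$ or $Q$ with probabilities
$\frac12-\frac1k$, $\frac1k$ and $\frac12$. By~\eqref{eq:theta}, a clause
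$C(x,v)$ is useful with center $v$ with probability at least
\[
\frac1k\binom{k-1}j2^{-j}\Big(\frac12-\frac1k\Big)^{k-1-j}=\Omega(\gamma/k^2).
\]
For a clause with fewer than $k$ variables, this follows by adding dummy
variables. If $\crit(x)>n/10$, the expected number of such $v$ is therefore at
least $4\gamma n/k^3$. As this number never exceeds $n$, it is at least
$2\gamma n/k^3$ with probability at least $2\gamma/k^3$.

Run \textsc{Stars} on $n$ independent partitions. By Lemmas~\ref{lem:many}
and~\ref{lem:stars}, the expected number of solutions that reach no marked leaf
is at most $(55k/n+(1-2\gamma/k^3)^n)Z=o(Z)$. With probability $1-o(1)$, all
trees have depth at most $(\frac12-\frac1{3k})n$. So we can fix trees of this
depth whose marked leaves miss only $o(Z)$ solutions.

Delete the unsatisfiable leaves. Give each marked leaf
$N_U=\lceil n|U|/Z\rceil$ samples, and give each other leaf $\psi=\emptyset$
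and one sample. The plan succeeds by Lemma~\ref{lem:crit}(a). Its cost is at
most
\[
n2^{(1/2-1/(3k))n}+n^22^ne^{-gn/4}/Z\le 2n^22^{n/2}e^{-gn/8}
\le2^{(1/2-\gamma/k^5)n}.\qedhere
\]
\end{proof}

\section{A First Lower Bound: Taking Distant Solutions into Account}
\label{sec:coarse}

\subsection{The hard formulas}

Let $p=2^{-k}$, $\lambda=\frac12\ln2$ and $m=\lceil\lambda n/p\rceil$, so that
$e^{\lambda n}=2^{n/2}$. From now on, $\Phi=C_1\land\dots\land C_m$ is random.
Every clause has $k$ \emph{positions}, and every position holds an independent
uniform literal. An event holds \emph{with overwhelming probability}
(w.\,o.\,p.) if it has probability $1-O(e^{-n})$. Let $S_t$ be the set of
solutions of $C_1\land\dots\land C_t$.

We disregard solutions that have unusually many other solutions nearby. Note
that $h(0.11)\le\lambda-2c$ for $c=2\cdot10^{-5}$. Put $\lambda'=\lambda-c$ and
\[
B_t=\exp\big(\gamma n+\max\{\lambda'n-tp,\,0\}\big).
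\]
Let $G_t$ be the set of all $x\in S_t$ such that, for every $s\le t$, at most
$B_s$ members of $S_s$ lie within Hamming distance $0.11n$ of $x$. Then
$G_0\supseteq G_1\supseteq\cdots$, and $G_t$ depends only on the first $t$
clauses. We call the members of $G=G_m$ \emph{good}. Note that
$B_m=e^{\gamma n}$.

The proof of the following lemma consists of the usual second moment
calculation and the usual count of solutions near a planted one;
cf.~\cite{AP04,AC08}.

\begin{lem}\label{lem:exist}
With probability at least $e^{-\gamma n/8}$, we have
$Z\ge2^{n/2}e^{-\gamma n/2}$ and $|S\setminus G|\le2e^{-\gamma n/4}Z$.
\end{lem}

\begin{proof}
Let $\mu=\E Z=2^n(1-p)^m\ge2^{n/2}e^{-O(p)n}$. Two assignments at distance $dn$
both violate a random clause with probability $p(1-d)^k$. Hence
\[
\E Z^2/\mu^2\le(n+1)\max_{0\le d\le1}
\exp\big(n\,[h(d)-\ln2+\lambda(1-d)^k+O(p)]\big).
\]
The function $h(d)-\ln2+\lambda(1-d)^k$ is negative for $d\le0.11$, because
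$h(d)<\lambda$ there. It is negative for $0.11\le d\le1/4$, because $k$ is
large. It is at most $(3/4)^k$ for $d\ge1/4$. The Paley--Zygmund inequality
gives $\Pr[Z\ge\mu/2]\ge\exp(-O((3/4)^k)n)\ge e^{-\gamma n/9}$.

Next, we claim that
\begin{equation}\label{eq:cluster}
h(d)-\lambda'(1-e^{-kd})\le\gamma/4\qquad\text{for }0\le d\le0.11 .
\end{equation}
For $d\le1/(2k)$, the left side is at most
$d\ln(e/d)-kd/4\le e^{-k/4}\le\gamma/4$. For $1/(2k)\le d\le k^{-1/2}$, it is
at most $h(k^{-1/2})-\lambda'(1-e^{-1/2})<0$. For larger $d$, it is at most
$-c+e^{-\sqrt k}<0$.

Condition on $x\in S$. An assignment at distance $dn$ from $x$ then lies in
$S_t$ with probability at most $\exp(-tp(1-e^{-kd}))$. By~\eqref{eq:cluster},
the expected number of members of $S_t$ within distance $0.11n$ of $x$ is at
most $B_te^{-\gamma n/2}$. Markov's inequality yields
$\E|S\setminus G|\le(m+1)e^{-\gamma n/2}\mu$. Thus
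$|S\setminus G|\le e^{-\gamma n/4}\mu$ except with probability
$(m+1)e^{-\gamma n/4}$. Subtracting this from $e^{-\gamma n/9}$ proves the
lemma.
\end{proof}

Since $e^{-\gamma n/8}$ is much larger than $e^{-n}$, some formula has these
two properties together with all the properties that we prove w.\,o.\,p.\
below. We call such a formula \emph{hard}.

\subsection{Counting the solutions in a cell}

A \emph{description} is a pair $(b,I)$ of a partial assignment and a set
$I\subseteq\{1,\ldots,m\}$ with $|I|\le18n$. Let $U(b,I)$ be the set of
assignments that extend $b$ and satisfy all $C_i$ with $i\in I$. There are
$e^{O(kn)}$ descriptions.

\begin{lem}\label{lem:descr}
W.\,o.\,p., every cell at a node $b$ with $|b|\le n/2$ equals $U(b,I)$ for some
description $(b,I)$.
\end{lem}

\begin{proof}
Fix $b$ and a set $V$ of at most half of the free variables. A random literal
is false under $b$ or has its variable in $V$ with probability at most $1/2$.
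So the expected number of clauses consisting only of such literals is at most
$mp\le n$. By Chernoff's bound, w.\,o.\,p.\ there are at most $6n$ of them for
each of the at most $4^n$ pairs $(b,V)$. In a set $\psi$ of type (i), merge
subformulas as long as the union has at most half of the free variables. At
most three groups remain, so $\psi$ stems from at most $18n$ clauses.

A clause that contributes to a set of type (ii) has at least $k-2$ false
positions or repeats a variable. This has probability at most
$k^24^{2-k}+k^2/n\le p$, and the same argument applies.
\end{proof}

Put $\eta=0.89^{k/2}$, $L=\lceil1/\eta\rceil$ and $\zeta=2k^2\eta$. Note that
$\gamma<\eta$.

\begin{lem}\label{lem:coarse}
Fix $0\le s\le t\le m$ and an index set $I$ with $|I|\le18n$. Let
$A\subseteq\{0,1\}^n$ be determined by the clauses with indices in
$I\cup\{1,\ldots,s\}$. Then, with probability at least $1-e^{-k^2n}$,
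\[
|A\cap G_t|\le LB_t+|A|\,e^{-(t-s)p+\zeta n}.
\]
\end{lem}

\begin{proof}
Condition on the clauses that determine $A$. Call an $L$-tuple of assignments
\emph{distant} if all its pairwise distances exceed $0.11n$. By
inclusion--exclusion, a random clause is violated by some member of a distant
tuple with probability at least $Lp-L^2p\,0.89^k\ge Lp(1-2\eta)$. At least
$t-s-18n$ of the first $t$ clauses are still random. So the expected number of
distant tuples in $A\cap S_t$ is at most $(|A|e^{-(t-s)p+\eta n})^L$. With
probability at least $1-e^{-k^2n}$, their number exceeds this bound by a factor
of at most $e^{k^2n}$.

On the other hand, if $|A\cap G_t|>LB_t$, choosing points one after another
gives at least $(|A\cap G_t|-LB_t)^L$ distant tuples. Now take $L$-th roots.
\end{proof}

\begin{theorem}\label{thm:coarse}
For all sufficiently large $k$ and $n\ge n_0(k)$, there is a $k$-CNF on $n$
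variables on which every plan of cost at most $2^{(1/2-0.95^k)n}$ fails,
regardless of its number of trees.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coarse}, w.\,o.\,p.\ all sets $U=U(b,I)$ satisfy
\begin{equation}\label{eq:coarse}
|U\cap G|\le Le^{\gamma n}+|U|\,2^{-n/2}e^{\zeta n}.
\end{equation}
Take a hard formula. Since $\sqrt{0.89}<0.95$, the plan has cost
$N\le2^{n/2}e^{-2\zeta n}$. Call a cell \emph{poor} if it contains at most
$3e^{\zeta n}$ good solutions. Every cell of depth greater than $n/2$ is poor,
by~\eqref{eq:coarse} applied to its ancestor of depth $\lfloor n/2\rfloor$ with
$I=\emptyset$.

Let $S'$ consist of the good solutions that lie in no poor cell. Then
$|G\setminus S'|\le3Ne^{\zeta n}=o(Z)$. By Lemma~\ref{lem:descr}
and~\eqref{eq:coarse}, at most a fraction $2\cdot2^{-n/2}e^{\zeta n}$ of any
cell belongs to $S'$. Hence $\sum_{x\in S'}r(x)\le2e^{-\zeta n}$, and
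Lemma~\ref{lem:crit}(b) applies.
\end{proof}

\section{The Sharp Lower Bound: Taking the Elimination Order into Account}
\label{sec:sharp}

So far, we have bounded every cell separately. We now also use that the leaves
of a tree are disjoint, and that the tree must choose a variable before it sees
its value. We examine the tree at depth
\[
D=\lfloor(\tfrac12-6\gamma)n\rfloor,\qquad\text{where}\quad
2^D\le2^{n/2}e^{-4\gamma n}\quad\text{and}\quad2^{n-D}\le2^{n/2}e^{5\gamma n}.
\]
The \emph{weight} of a clause $C$ under $b$ is $w(C|b)=2^{-\ell}$ if $b$ makes
no position of $C$ true and leaves $\ell\ge j$ positions free. Otherwise,
$w(C|b)=0$. All weights are at most $2^{-j}$. Let $W(b)=\sum_tw(C_t|b)$.

We first show that $W(b)$ controls the number of good solutions below $b$. Then
we show that no elimination order makes $W(b)$ small for many nodes. Put
$\kappa=(3/4)^k$.

\subsection{Bounding the number of solutions by the weight}

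\begin{lem}\label{lem:fine}
W.\,o.\,p., for all descriptions $(b,I)$ with $|b|=D$, the set $U=U(b,I)$
satisfies
\[
|U\cap G|\le\max\big\{e^{3\gamma n},\ |U|\,e^{-W(b)+k^3\gamma n}\big\}.
\]
\end{lem}

\begin{proof}
Let $a_t=|U\cap G_t|$. For $x,y$ extending $b$, let $\ov(x,y)\in[-1,1]$ be the
fraction of free variables on which they agree minus the fraction on which they
differ. Put $\omega=k^2\sqrt\eta$, and let $K(b,x)$ be the set of all $y$ that
extend $b$ and have $\ov(x,y)>\omega$. Call time $t$ \emph{spread} if $a_t>0$
and $|K(b,x)\cap G_t|\le4^{-k}a_t$ for all $x$ extending $b$.

\medskip\noindent
\emph{Step 1: If $a_m>e^{3\gamma n}$, all times are spread.}
W.\,o.\,p., the bound of Lemma~\ref{lem:coarse} holds for all sets
$U(b,I)\cap G_t$ between times $t$ and $m$, and for all sets $K(b,x)$ between
times $0$ and $t$. Indeed, these are only $e^{O(kn)}$ events.

Suppose $a_m>e^{3\gamma n}$. The first family of bounds gives
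$1\le a_m-LB_m\le a_te^{-(m-t)p+\zeta n}$. Therefore
\begin{equation}\label{eq:at}
a_t\ge\max\{e^{3\gamma n},\ e^{\lambda n-tp-\zeta n}\}.
\end{equation}
By Hoeffding's inequality, $|K(b,x)|\le2^{n-D}e^{-\omega^2n/4}$. So the second
family gives
\[
|K(b,x)\cap G_t|\le LB_t+
\exp\big(\lambda n-tp+\zeta n+5\gamma n-k^4\eta n/4\big).
\]
By~\eqref{eq:at}, the second term is $o(a_t)$, since
$k^4\eta/4>2\zeta+5\gamma$. The first term is $o(a_t)$ as well. If
$tp\ge\lambda'n$, then $B_t/a_t\le e^{-2\gamma n}$, and otherwise
$B_t/a_t\le e^{(\gamma+\zeta-c)n}$.

\medskip\noindent
\emph{Step 2: The squared weights are small.}
Write $w_t=w(C_t|b)$. With $\tau=D/n\le1/2$, we have
$\E w_t^2\le(\tau/2+(1-\tau)/4)^k\le(3/8)^k$, so $\E\sum_tw_t^2\le\kappa n$.
The variables $4^jw_t^2$ lie in $[0,1]$, and $4^j\kappa\ge1$. By Chernoff's
bound, w.\,o.\,p.\ all $b$ with $|b|=D$ satisfy
\begin{equation}\label{eq:squares}
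\sum\nolimits_tw_t^2\le6\kappa n .
\end{equation}

\medskip\noindent
\emph{Step 3: At spread times, the clauses remove their expected share.}
Fix $(b,I)$. Condition on the clauses with indices in $I$. In all other
clauses, condition on which positions are free and on the literals in the
remaining positions. This determines $U$ and all $w_t$, and we may
assume~\eqref{eq:squares}. The free positions hold independent uniform literals
on the free variables. Reveal them clause by clause.

Call $t$ \emph{active} if $t\notin I$, $w_t>0$, and time $t-1$ is spread. This
is known before $C_t$ is revealed. For active $t$, let $X_t$ be the fraction of
$U\cap G_{t-1}$ that violates $C_t$. Then $a_t\le a_{t-1}e^{-X_t}$. Let
$w_t=2^{-\ell}$, and let $x,y$ be independent and uniform in $U\cap G_{t-1}$.
Given the past, $\E X_t=w_t$ and
\[
\E X_t^2=\E_{x,y}\Big(\frac{1+\ov(x,y)}4\Big)^{\ell}
\le w_t^2\big((1+\omega)^k+4^{-k}2^k\big)\le w_t^2(1+3k\omega).
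\]
So $2^j(w_t-X_t)$ is at most $1$, has conditional mean $0$, and has conditional
variance at most $3k\omega4^jw_t^2$. With~\eqref{eq:squares}, we obtain
\[
\E\exp\Big(2^j\sum_{t\text{ active}}(w_t-X_t)\Big)
\le\exp(18k\omega4^j\kappa n)\le e^n .
\]
The last step uses $\omega\kappa=k^2(\frac34\cdot0.89^{1/4})^k$ and
$\frac34\cdot0.89^{1/4}<0.7285<0.7298<2^{-2\theta}$. By Markov's inequality,
the sum over the active $t$ is at most $(k^2+1)2^{-j}n$, except with
probability $e^{-k^2n}$. Hence w.\,o.\,p.\ this holds for all descriptions.

\medskip
Finally, let $a_m>e^{3\gamma n}$. By Step~1, all $t\notin I$ with $w_t>0$ are
active. Thus
\[
\sum_{t\text{ active}}X_t\ge W(b)-(k^2+19)2^{-j}n\ge W(b)-k^3\gamma n,
\]
and the claim follows from $a_0\le|U|$.
\end{proof}

\subsection{Controlling the weight along all elimination orders}

\begin{lem}\label{lem:order}
W.\,o.\,p., every complete decision tree of depth $D$ satisfies
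\[
2^{-D}\sum_{\text{leaves }b}e^{2(\lambda n-W(b))}\le e^{k^4\gamma n}.
\]
\end{lem}

\begin{proof}
A \emph{path} is a sequence of distinct variables $v_1,\ldots,v_D$ with values.
Let $b_i$ assign the first $i$ of them. Put $\chi_i=1$ if $v_i$ has value $1$,
and $\chi_i=-1$ otherwise. A position has sign $\xi=1$ if its literal is
negated, and $\xi=-1$ otherwise. Define
\[
f_i=\sum\xi\cdot w(C|b_{i-1}),
\]
where the sum is over all clauses $C$ and all positions of $C$ with variable
$v_i$. Note that $f_i$ does not depend on $\chi_i$. We claim that,
w.\,o.\,p., every path satisfies
\begin{equation}\label{eq:path}
W(b_D)\ge\lambda n+\sum_i\chi_if_i-O(k^3\gamma n)
\qquad\text{and}\qquad
\sum_i\ln\cosh(2f_i)=O(k^3\gamma n).
\end{equation}
This implies the lemma. For a uniform leaf of any fixed tree, $\chi_i$ is a
uniform sign given $b_{i-1}$. Hence
$\E\exp\big(-\sum_i(2\chi_if_i+\ln\cosh(2f_i))\big)=1$, and~\eqref{eq:path}
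gives $\E\,e^{2(\lambda n-W(b_D))}\le e^{O(k^3\gamma n)}$.

There are too many paths for a union bound, so we coarsen them. Divide a path
into at most $4^k$ consecutive \emph{epochs} of at most $4^{-k}n$ variables
each. Its \emph{sketch} records the epoch and the value of every variable on
the path. There are $e^{O(kn)}$ sketches. Let $b^v$ be the partial assignment
given by all epochs before that of $v$.

\medskip\noindent
\emph{The first inequality.}
Call a clause \emph{exceptional} for a sketch if
\begin{itemize}
\item two of its positions have their variables in the same epoch, or
\item it contains a variable $v$ of the path such that $b^v$ makes none of its
positions true and leaves exactly $j$ of them free.
\end{itemize}
For a fixed sketch, the first case has probability at most $k^24^{-k}$.
By~\eqref{eq:theta}, the second has probability at most
\[
k\max_{\tau\le1/2}\binom{k-1}{j-1}(1-\tau)^{j-1}\Big(\frac\tau2\Big)^{k-j}
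\le2k\binom kj2^j4^{-k}\le2kp ,
\]
as the maximum is attained at $\tau=1/2$. So the expected number of exceptional
clauses is at most $3kn$. By Chernoff's bound, w.\,o.\,p.\ every sketch has at
most $k^2n$ of them.

If a clause is not exceptional and contains $v_i$, step $i$ doubles its weight
when the literal becomes false, and sets it to $0$ otherwise. In both cases,
the change is $\chi_i\xi\,w(C|b_{i-1})$. For an exceptional clause, the total
change of weight differs from its contribution to $\sum_i\chi_if_i$ by at most
$(k+1)2^{-j}$. Since $W(b_0)=mp\ge\lambda n$, the first inequality
in~\eqref{eq:path} follows.

\medskip\noindent
\emph{The second inequality.}
For $v=v_i$, define $\tilde f_v$ like $f_i$, but with $b^v$ in place of
$b_{i-1}$. It depends only on $\Phi$ and the sketch. Only exceptional clauses
contribute to the difference, so $\sum_i|f_i-\tilde f_{v_i}|\le k^32^{-j}n$. As
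$\ln\cosh$ is $1$-Lipschitz, it suffices to bound
$\sum_v\ln\cosh(2\tilde f_v)$.

We have $\ln\cosh y\le\max_{|u|\le1}(uy-u^2/2)$. Indeed, both sides are even
and vanish at $0$, and for $y\ge0$ their derivatives are $\tanh y$ and
$\min\{y,1\}$. Therefore
\begin{equation}\label{eq:dual}
\sum_v\ln\cosh(2\tilde f_v)\le
\max_u\Big(2\sum_vu_v\tilde f_v-\frac{\|u\|_2^2}2\Big)+2^{-j}n,
\end{equation}
where $u$ ranges over the vectors in $[-1,1]^D$ whose entries are multiples of
$4^{-k}$. The last term pays for rounding the entries towards zero, because
$\sum_v|\tilde f_v|\le km2^{-j}$.

Fix a sketch and such a vector $u$. Then $\sum_vu_v\tilde f_v=\sum_tY_t$, where
the contributions $Y_t$ of the clauses are independent and $|Y_t|\le k2^{-j}$.
A position with variable $v$ is free under $b^v$, so its sign does not affect
$w(C_t|b^v)$. This shows $\E Y_t=0$. Given that a certain position has variable
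$v$, the expectation of $w(C_t|b^v)^2$ is at most
$\frac14(3/8)^{k-1}\le(3/8)^k$. The Cauchy--Schwarz inequality over the $k$
positions gives
\[
\sum_t\E Y_t^2\le mk^2(3/8)^k\|u\|_2^2/n\le k^2\kappa\|u\|_2^2 .
\]
Let $\alpha=2^j/(2k)$. Then $|2\alpha Y_t|\le1$ and $8\alpha k^2\kappa\le1$, so
\[
\E\exp\Big(2\alpha\sum_tY_t\Big)\le\exp\big(4\alpha^2k^2\kappa\|u\|_2^2\big)
\le\exp\big(\alpha\|u\|_2^2/2\big).
\]
Hence $2\sum_tY_t-\|u\|_2^2/2\le k^2n/\alpha=O(k^3\gamma n)$, except with
probability $e^{-k^2n}$. A union bound over the $e^{O(kn)}$ sketches and
vectors, together with~\eqref{eq:dual}, proves the second inequality.
\end{proof}

\subsection{Combining the estimates: The limit of the method}

\begin{theorem}\label{thm:sharp}
For all sufficiently large $k$ and $n\ge n_0(k)$, there is a $k$-CNF on $n$
variables on which every plan with at most $n$ trees and cost at most
$2^{(1/2-k^52^{-\theta k})n}$ fails.
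\end{theorem}

\begin{proof}
Take a hard formula and put $\Delta=k^4\gamma n$. The plan has cost
$N\le2^{n/2}e^{-5\Delta}$.

Consider one of its trees. Restore the deleted nodes, cut the tree at depth
$D$, and extend the shallower leaves arbitrarily to depth $D$. This gives a
complete tree. Call a leaf $b$ of this tree \emph{lost} if one of the following
holds.
\begin{enumerate}
\item At most $e^{3\gamma n}$ good solutions extend $b$.
\item Case 1 does not hold, and $W(b)<\lambda n-3\Delta$.
\item Cases 1 and 2 do not hold, and $b$ is an inner node of the original tree.
\end{enumerate}
The nodes of the first kind contain at most
$2^De^{3\gamma n}\le2^{n/2}e^{-\gamma n}$ good solutions in total. By
Lemma~\ref{lem:fine} with $I=\emptyset$ and by Lemma~\ref{lem:order}, those of
the second kind contain at most
\[
\sum_{b:\ \lambda n-W(b)>3\Delta}2^{n-D}e^{-W(b)+\Delta}
\le2^{n/2}e^{-2\Delta}\cdot2^{-D}\sum_be^{2(\lambda n-W(b))}
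\le2^{n/2}e^{-\Delta}.
\]
If neither of the first two cases holds for $b$, Lemma~\ref{lem:fine} gives
\begin{equation}\label{eq:density}
|U(b,I)\cap G|\le|U(b,I)|\,2^{-n/2}e^{4\Delta}
\end{equation}
for every description $(b,I)$, because $U(b,I)$ contains all solutions that
extend $b$. A node of the third kind is satisfiable, so there is a cell of the
plan below it. Hence there are at most $N$ such nodes. By~\eqref{eq:density},
they contain at most $Ne^{5\gamma n+4\Delta}\le2^{n/2}e^{-\gamma n}$ good
solutions.

Let $S'$ be the set of good solutions that extend no lost node of any tree.
Then $|G\setminus S'|\le3n2^{n/2}e^{-\gamma n}$, and Lemma~\ref{lem:exist}
gives $|S\setminus S'|=o(Z)$.

A cell of depth greater than $D$ lies below a lost node, so it does not meet
$S'$. By Lemma~\ref{lem:descr}, a cell of depth at most $D$ is a disjoint union
of sets $U(b,I)$, where $b$ ranges over leaves of the complete tree. Each of
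these sets misses $S'$ or satisfies~\eqref{eq:density}. Thus at most a fraction
$2^{-n/2}e^{4\Delta}$ of any cell belongs to $S'$, and
\[
\sum_{x\in S'}r(x)\le N\,2^{-n/2}e^{4\Delta}\le e^{-\Delta}=o(1).
\]
The plan fails by Lemma~\ref{lem:crit}(b).
\end{proof}

The number of trees enters only through the bound on $|G\setminus S'|$, so the
theorem holds for $2^{o(n)}$ trees as well. Together with
Theorem~\ref{thm:upper}, it determines the best worst-case saving of such plans
up to a factor polynomial in $k$. For arbitrarily many trees,
Theorems~\ref{thm:upper} and~\ref{thm:coarse} place the saving between
$0.854^k$ and $0.95^k$. We leave the exact base in this case open.

\end{document}
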